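# The Minimal Penalty for Principal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** – A principal curve is fitted by trading mean squared distance to the data against length. We determine how heavily length must be penalized for the fit to recover the curve that generated the data. Suppose that points are drawn with density $p$ along a rectifiable curve and perturbed by isotropic noise of small variance $\sigma^2$. For Gaussian noise, the penalty per unit length has a sharp threshold at $2\sigma^2\|p\|_\infty$. Above it, the shape and the length of the curve are recovered. Below it, every minimizer is too long by a fixed amount. The threshold depends neither on the sample size nor on the dimension. For arbitrary noise of finite variance, the transition occurs between $2$ and $5/2$ times $\sigma^2\|p\|_\infty$. It follows that selection rules with accurate oracle inequalities for the usual risk must overfit. For smooth closed curves, we also prove a nonasymptotic error bound and calibrate the penalty from the data. The calibrated curve is minimax optimal over a wide range of noise levels.

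*Index terms* – Principal curves, parameter selection, minimal penalty, slope heuristics, phase transition, curve estimation.

*2020 Mathematics Subject Classification*: 62G05, 62G20, 49Q20.

## 1 Introduction

### 1.1 Principal curves

A principal curve gives a one-dimensional summary of a cloud of points, as the first principal component does, but it is allowed to bend. The notion is due to Hastie and Stuetzle [11]. We use the least-squares formulation of Kégl, Krzyżak, Linder and Zeger [13].

A curve is a Lipschitz map $f$ from a compact interval to $\mathbb R^d$, $d\ge2$, and $\mathscr L(f)$ denotes its length. Given independent copies $X_1,\dots,X_n$ of a random vector $X$, set

$$\Delta(f,x)=\min_s|x-f(s)|^2,\qquad \Delta(f)=\mathbb E\,\Delta(f,X),\qquad \Delta_n(f)=\frac1n\sum_{i=1}^n\Delta(f,X_i).$$

A long enough curve interpolates the sample, so length has to be controlled. For $\lambda>0$, we study

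$$\hat f_\lambda\in\arg\min_f\big\{\Delta_n(f)+\lambda\mathscr L(f)\big\}.\tag{1}$$

Joining the projections of the data by segments does not increase the criterion. Hence a minimizer exists, and it can be taken polygonal with at most $n$ vertices. All our statements hold simultaneously for all minimizers.

### 1.2 Selecting the length

Biau and Fischer [2] asked how to choose the parameters of a principal curve automatically, so that it finds the shape of the data and does not follow the noise. They proved oracle inequalities for $\Delta$, with a penalty whose length term is of order $\mathscr L(f)/\sqrt n$. They tuned the constants by the slope heuristics of Birgé and Massart [3] and Arlot and Massart [1], which prescribes twice the *minimal penalty*, the level below which the selected model is too complex. Fischer [9] obtained a related oracle inequality in a Gaussian model. These works do not establish that principal curves have a minimal penalty, nor that the selected curve is close to the generating one.

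A small risk need not mean a good curve. Duchamp and Stuetzle [6] showed that self-consistent curves are saddle points of $\Delta$. The work closest to ours is that of Kirov and Slepčev [14], who computed the second variation of the penalized criterion at a stationary straight segment in the plane. They found that the segment is unstable under small oscillations when $\lambda$ is less than twice the linear density times the mean squared residual. This suggests the value of the threshold. But the criterion is not convex, and stability under small perturbations says nothing about global minimizers.

As for recovery, Delattre and Fischer [5] built a length selection rule that is consistent in Hausdorff distance under vanishing noise. They point out that their theorem does not guarantee recovery of the length. Warren, Afanassiev, Kobayashi, Kim and Schiebinger [19] proved consistency of (1) when the data first concentrate on the curve and $\lambda$ then tends to zero.

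We show that the minimal penalty is governed by the noise variance rather than by $n$. For Gaussian noise, the stability threshold of [14] is exactly the threshold for global minimizers, on general rectifiable curves and in every dimension. This is false for some other noise distributions, but the discrepancy never exceeds a factor $5/4$.

Section 2 states these results. Section 3 gives rates of convergence above the threshold, and Section 4 a data-driven choice of $\lambda$. All proofs are in Section 5.

## 2 The minimal penalty

We consider the model

$$X=g(U)+\sigma\xi\tag{2}$$

under the following assumptions.

* The curve $g:[0,L]\to\mathbb R^d$, $L>0$, is parameterized by arc length, and its image $G$ has one-dimensional Hausdorff measure $L$.
* The variable $U$ has support $[0,L]$ and a bounded density $p$. We write $\bar p=\|p\|_\infty$.
* The noise $\xi$ is independent of $U$, centered, and has identity covariance.

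The assumption on $g$ is that of [5]. It allows corners and self-intersections. If $g$ is closed, the minimum in (1) may also be restricted to closed curves. Throughout,

$$\gamma=2\ \text{ if $\xi$ is Gaussian},\qquad\gamma=5/2\ \text{ otherwise}.$$

In this section $g$, $p$ and the law of $\xi$ are fixed, while

$$n\to\infty,\qquad\sigma=\sigma_n\to0,\qquad n\sigma\to\infty.$$

The last condition says that the noise is large compared with the spacing of the points along the curve.

Our first result limits what any curve can gain from extra length.

**Proposition 2.1.** *For all $\varepsilon,M>0$ there is $\eta>0$ such that, with probability tending to one, every curve $f$ with $\mathscr L(f)\le M$ and $\Delta_n(f)\le\eta$ has the following properties.*

*(i) Every point of $G$ is within $\varepsilon$ of $f$, and the part of $f$ lying within $\varepsilon$ of $G$ has length at least $L-\varepsilon$.*

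*(ii) $\Delta_n(f)\ge\sigma^2\big[d-1-\gamma\bar p\,(\mathscr L(f)-L)-\varepsilon\big]$.*

*For small $\sigma$, the same holds with $\Delta$ in place of $\Delta_n$.*

Conversely, oscillations at the scale of the noise produce a gain that is linear in the extra length.

**Proposition 2.2.** *Let $\varepsilon\in(0,1)$. For every small enough $\kappa\ge0$, there are curves $f_\sigma$ with the same endpoints as $g$ such that $\mathscr L(f_\sigma)\le L+\kappa$ and*

$$\Delta(f_\sigma)\le\sigma^2\big[d-1-2(1-\varepsilon)\bar p\kappa+o(1)\big],\qquad\Delta_n(f_\sigma)=\Delta(f_\sigma)+o_P(\sigma^2).$$

*For $\kappa=0$ one can take $f_\sigma=g$.*

Together these give our main result. We write $d_H$ for the Hausdorff distance between images.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$ and $0<\lambda=\lambda_n\to0$.*

*(i) If $\lambda\ge(1+\varepsilon)\gamma\bar p\sigma^2$, then $\mathscr L(\hat f_\lambda)\to L$ and $d_H(\hat f_\lambda,g)\to0$ in probability.*

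*(ii) If $\lambda\le(1-\varepsilon)2\bar p\sigma^2$, then there is $c>0$ such that $\mathbb P\{\mathscr L(\hat f_\lambda)\ge L+c\}\to1$.*

*In particular, for Gaussian noise the minimal penalty is $2\bar p\sigma^2\mathscr L(f)$.*

Let us discuss what the theorem says.

First, recovering the length amounts to recovering the tangents. Suppose that $g$ is injective, and let $F$ be the constant-speed parameterization of $\hat f_\lambda$ on $[0,L]$. In case (i), any uniform limit of $F$ is a $1$-Lipschitz map of $[0,L]$ onto $G$, hence is $g$ or its reversal. Since $\|F'\|_2\to\|g'\|_2$, we get $F\to g$ uniformly and $F'\to g'$ in $L^2$, up to orientation. In case (ii) the tangents cannot converge.

Next, the theorem tells us where the slope heuristics should read the slope. For Gaussian noise, the two propositions show that $\ell\mapsto\min_{\mathscr L(f)\le\ell}\Delta_n(f)$ has an elbow at $\ell=L$, of height $(d-1)\sigma^2$, followed by the slope $-2\bar p\sigma^2$. Over a range $[\ell_1,\ell_2]$ with $\ell_1\ge L$, the average slope is asymptotically at most $(d-1)\sigma^2/(\ell_2-\ell_1)$ in absolute value. Doubling a slope measured over a long range therefore stays below the minimal penalty.

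Finally, minimizing the risk and recovering the curve are incompatible goals.

**Corollary 2.1.** *Let $L'>L$, and let $\tilde f$ be random curves such that*

$$\Delta(\tilde f)\le\inf_{\mathscr L(f)\le L'}\Delta(f)+o_P(\sigma^2).$$

*Then $\mathbb P\{\mathscr L(\tilde f)\ge L+c\}\to1$ for some $c>0$.*

For bounded noise and fine enough grids, the oracle inequality [2, Theorem 2.2] has a remainder bounded by a negative power of $n$. So does hold-out selection of a length in $[0,L']$. Both procedures therefore overshoot the length when $\sigma$ decreases slowly enough.

The constant $2$ cannot be used in part (i) for all noise distributions, although the second variation depends only on the covariance.

**Proposition 2.3.** *There are a dimension $d$ and a bounded noise $\xi$ such that, when $g$ is a segment and $p$ is uniform, the conclusion of Theorem 2.1 (ii) holds whenever $\lambda\le2.02\,\bar p\sigma^2$.*

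Thus the best distribution-free constant in part (i) lies in $[2.02,\,2.5]$. We do not determine it.

## 3 Rates above the minimal penalty

We now turn to smooth closed curves, and restrict (1) to closed curves. Recall that the reach of $G$ is the largest radius within which every point has a unique nearest point in $G$ (Federer [7]). For $A\ge1$, let $\mathcal P_A$ be the set of pairs $(g,p)$ such that:

* $g:\mathbb R/L\mathbb Z\to\mathbb R^d$ is a simple unit-speed $C^2$ curve, with $L\le A$ and reach at least $1/A$;
* $p$ is $A$-Lipschitz and $1/A\le p\le A$.

From now on we also assume that $\mathbb Ee^{a|\xi|^2}<\infty$ for some $a>0$.

Let $u_f(t)$ be the distance from $g(t)$ to the curve $f$. The loss

$$\mathcal D(g,f)=\inf_F\big\{\|F-g\|_2+\|F'-g'\|_2^2\big\}+|\mathscr L(f)-L|$$

measures position, tangents and length together. The infimum is over the constant-speed parameterizations $F$ of $f$ on $\mathbb R/L\mathbb Z$.

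**Theorem 3.1.** *Let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\varepsilon$, $A$ and the law of $\xi$, with the following property. Let $(g,p)\in\mathcal P_A$, $n\ge2$, $\sigma>0$ and $0<\lambda_0\le c$. With probability at least $1-C/n-Ce^{-1/\sqrt{\lambda_0}}$, for all $\lambda$ such that*

$$\max\big\{(1+\varepsilon)\gamma\bar p\sigma^2,\ C(\ln n/n)^2\big\}\le\lambda\le\lambda_0,\tag{3}$$

*we have*

$$\|u_{\hat f_\lambda}\|_2^2+\lambda\,\mathcal D(g,\hat f_\lambda)+|\Delta_n(\hat f_\lambda)-\Delta_n(g)|\le C\Big(\lambda^2+\frac{\sigma^2}{n\sqrt\lambda}\Big).$$

The right-hand side is the squared bias plus the variance of a regression smoother with bandwidth $\sqrt\lambda$. Yet the $U_i$ are not observed, and no smoothness is imposed on $\hat f_\lambda$. The minimal penalty prevents this bandwidth from being of smaller order than $\sigma$.

Apart from the sampling term in (3), the best choice of $\lambda$ gives the rate $\sigma^2+(\sigma^2/n)^{2/5}$ for $\mathcal D$. Terms of these two kinds are known, in Hausdorff distance, for local manifold estimators. See Puchkin and Spokoiny [16], Fefferman, Ivanov, Lassas and Narayanan [8], Yao, Su, Li and Yau [20], and also the recent work [21]. Theorem 3.1 shows that the length penalty alone achieves this rate.

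As a benchmark, we record a lower bound for our loss. It follows from standard testing arguments, and its second term reflects the deconvolution barrier of Genovese, Perone-Pacifico, Verdinelli and Wasserman [10].

**Proposition 3.1.** *Let $\xi$ be Gaussian and $A$ large enough. There is $c>0$ such that, for large $n$ and $0<\sigma\le1/\ln n$,*

$$\inf_{\tilde f}\sup_{(g,p)\in\mathcal P_A}\mathbb P\Big\{\mathcal D(g,\tilde f)\ge c\Big[\Big(\frac{\sigma^2}n\Big)^{2/5}+\frac{\sigma^2}{\ln n}\Big]\Big\}\ge c,$$

*where the infimum is over all estimators with values in closed curves.*

## 4 Calibration from the data

Since $4>5/2$, twice the Gaussian minimal penalty is sufficient for every noise distribution. The height of the elbow estimates $(d-1)\sigma^2$. This leads to the following procedure, which approaches the elbow from the side of short curves.

---

**Algorithm MP**

1. With $r_n=(\ln n)^{-1/2}$, compute $\displaystyle\hat p=\max_{x\in\mathbb R^d}\frac{\#\{i:|X_i-x|\le r_n\}}{2nr_n}$.
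2. Set $\lambda_0=1/\ln n$.
3. For $0\le j<\lceil\ln n\rceil$, compute
$$s_j=\frac{\Delta_n(\hat f_{\lambda_j})}{d-1},\qquad\lambda_{j+1}=4\hat ps_j+\Big(\frac{s_j}n\Big)^{2/5}+\frac{\ln^3n}{n^2}.$$
4. Return the last value $\hat\lambda$ and the curve $\hat f_{\hat\lambda}$.

---

The algorithm does not use $\sigma$, $L$, $p$, $A$ or the law of the noise.

**Theorem 4.1.** *Let $\lambda^\star=4\bar p\sigma^2+(\sigma^2/n)^{2/5}+\ln^3n/n^2$. As $n\to\infty$, uniformly over $(g,p)\in\mathcal P_A$ and $0<\sigma\le1/\ln n$,*

$$\hat\lambda/\lambda^\star\to1\ \text{ in probability},\qquad\mathbb P\big\{\mathcal D(g,\hat f_{\hat\lambda})\le C\lambda^\star\big\}\to1,$$

*where $C$ depends only on $A$ and the law of $\xi$.*

For Gaussian noise, Proposition 3.1 shows that the selected curve attains the minimax rate when $n^{-2}\ln^4n\le\sigma\le n^{-1/3}$. For $n^{-1/3}\le\sigma\le1/\ln n$, it is within a factor $\ln n$ of that rate. When $n\sigma^3\to\infty$, the selected penalty is asymptotically twice the minimal one.

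As in [2], these results concern exact minimizers, and we do not study their computation. The rates, unlike Theorem 2.1, are proved for closed curves only.

## 5 Proofs

We write $|J|$ for Lebesgue measure, and $P_n$, $P$ for the empirical and true means. Constants $c,C$ may change from line to line.

### 5.1 An inequality for data along a line

The following lemma drives both Theorem 2.1 and Theorem 3.1. It bounds a maximum by a total variation, as in the upcrossing proof of the Hotelling–Naiman tube inequality by Johnstone and Siegmund [12]. The exponential weight in the Gaussian case is related to the use of the Wills functional by Vitale [18].

**Lemma 5.1.** *Let $Y$ be a centered random vector in $\mathbb R^k$ with identity covariance. Take $(\gamma,m)=(5/2,1)$, or, if $Y$ is Gaussian, $(\gamma,m)=(2,2)$. For $\Gamma\subset\mathbb R\times\mathbb R^k$, put*

$$H_\Gamma(t,Y)=\max\big\{-m,\ |Y|^2-\operatorname{dist}((t,Y),\Gamma)^2\big\}.$$

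*(a) Let $\Gamma$ be the union of at most $N$ curves $(v,y)$ of total length $\ell$, and let $\ell_0$ be the sum of the integrals $\int|v'|$. For every bounded Borel set $J$ and every real random variable $S$, possibly dependent on $Y$,*

$$\mathbb E\int_JH_\Gamma(t+S,Y)\,dt\le\gamma\ell-(\gamma-m)\ell_0-m|J|+N\beta_Y(|J|),$$

*where $\beta_Y(x)=6+\mathbb E\big[(1+|Y|^2)\min\{x,2\sqrt{1+|Y|^2}\}\big]$. Moreover, $\beta_Y(x)=o(x)$ as $x\to\infty$.*

*(b) Let $\Gamma$ be an infinite curve obtained by repeating, with translations by $(P_0,0)$, $P_0>0$, an arc of length $\ell$. Then*

$$\mathbb E\int_0^{P_0}H_\Gamma(t,Y)\,dt\le\gamma(\ell-P_0).$$

*Proof.* Let $\Psi(a)=2e^{a/2}$ if $m=2$, and $\Psi(a)=(1+a)_+$ if $m=1$. In both cases $\max(a,-m)+m\le\Psi(a)$. Along a curve, set

$$\psi(s,t)=\Psi\big(2\langle Y,y(s)\rangle-|y(s)|^2-(t-v(s))^2\big).$$

Then $\max_s\psi(s,t)$ is at most $\frac12\int|\partial_s\psi|\,ds$ plus the average of the two endpoint values. We claim that, for almost every $s$,

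$$W:=\frac12\,\mathbb E\int_{\mathbb R}|\partial_s\psi|\,dt\le\gamma\sqrt{v'^2+|y'|^2}-(\gamma-m)|v'|.\tag{4}$$

Write $z=t-v$ and $Q=\langle Y-y,y'\rangle$.

**The Gaussian case.** Here

$$W=\mathbb E\int e^{\langle Y,y\rangle-|y|^2/2}\,e^{-z^2/2}\,|Q+zv'|\,dz.$$

Under the exponential tilt, $Y-y$ is standard Gaussian. Hence $W$ is $\sqrt{2\pi}$ times the mean absolute value of a centered normal variable with variance $v'^2+|y'|^2$. This gives (4), with equality.

**The general case.** Let $R=(1+2\langle Y,y\rangle-|y|^2)_+^{1/2}$ and $Z=\min(R,|Q|/|v'|)$, with $Z=R$ if $v'=0$. Direct integration gives

$$W=\mathbb E\int_{-R}^R|Q+zv'|\,dz=\alpha|v'|+2\,\mathbb E[Z|Q|],\qquad\alpha:=\mathbb E[R^2-Z^2]\ge0.$$

Let $B=\{R>0\}$ and $\pi=\mathbb P(B)$, which we may assume positive. Put $b=\mathbb E[Y\mathbf 1_B]$ and $w=\pi|y-b/\pi|^2$. The Cauchy–Schwarz inequality for covariances gives $|b|^2\le\pi(1-\pi)$. Therefore

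$$\mathbb ER^2=\pi+|b|^2/\pi-w\le1-w,$$

and in particular $\alpha\le1$. Centering $Y$ on $B$, we also get

$$\mathbb E[Q^2\mathbf 1_B]=\mathbb E\big[\langle Y-b/\pi,y'\rangle^2\mathbf 1_B\big]+\pi\langle b/\pi-y,y'\rangle^2\le(1+w)|y'|^2.$$

Since $Z$ vanishes outside $B$,

$$(\mathbb E[Z|Q|])^2\le(1-w-\alpha)(1+w)|y'|^2\le(1-\alpha)|y'|^2.$$

It follows that

$$W+\tfrac32|v'|\le(\alpha+\tfrac32)|v'|+2\sqrt{1-\alpha}\,|y'|\le\sqrt{\tfrac{25}4-\alpha+\alpha^2}\,\sqrt{v'^2+|y'|^2}.$$

This proves (4).

**Conclusion.** For (a), integrate the bound on $\max_s\psi$ over $J+S$, take expectations, and sum over the curves. In the Gaussian case, an endpoint value integrates to at most $2\sqrt{2\pi}\le6$. In the general case it integrates to at most $\mathbb E[R^2\min(|J|,2R)]$, where $R^2\le1+|Y|^2$. Dominated convergence gives $\beta_Y(x)=o(x)$.

In (b) there are no endpoint terms, because $\psi\to0$ as $s\to\pm\infty$. By periodicity, integrating over $t\in[0,P_0]$ and all $s$ is the same as integrating over all $t$ and one period in $s$. It remains to use $\int|v'|\ge P_0$ over a period. ∎

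### 5.2 Proof of Proposition 2.1

Fix a small $\delta\in(0,1/2)$ and a large $K$. We first consider curves with $\mathscr L(f)\le M$ and $\sup u_f\le\eta_1$, where $\eta_1$ is chosen below.

**Decomposition of $g$.** There are disjoint compact sets $J_1,\dots,J_q\subset[0,L]$ with disjoint images, unit vectors $\tau_j$ and numbers $p_j\in[0,\bar p]$ such that:

* $\sum_j|J_j|\ge L-\delta$;
* $p_j\le p\le p_j+\delta$ on $J_j$;
* $t\mapsto g(t)-t\tau_j$ is $\delta$-Lipschitz on $J_j$.

Indeed, by the area formula, $g$ is injective on a set of full measure. The theorems of Lusin and Egorov give a compact subset of nearly full measure on which $p$ and $g'$ are continuous and the difference quotients of $g$ converge uniformly. Cut this subset into small separated pieces.

Choose $r<\delta$ such that the sets $g(J_j)$ are more than $3r$ apart. Cut $f$ into at most $N=\lceil M/r\rceil$ arcs of length at most $r$. Let $f_j$ consist of the arcs that come within $r$ of $g(J_j)$, and let $\ell_j$ be their total length. Then $\sum_j\ell_j\le\mathscr L(f)$.

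**Straightening.** Extend $g(t)-t\tau_j$ from $J_j$ to a $\delta$-Lipschitz function $\phi_j$ on $\mathbb R$, and set $\Phi_j(x)=x+\phi_j(\langle x,\tau_j\rangle)$. This is a bijection of $\mathbb R^d$ with a $(1-\delta)^{-1}$-Lipschitz inverse, and $\Phi_j(t\tau_j)=g(t)$ on $J_j$. The arcs of $\Gamma_j=\Phi_j^{-1}(f_j)$ have total length $\tilde\ell_j\le\ell_j/(1-\delta)$.

If $\eta_1\le r$, every point $t\tau_j$ with $t\in J_j$ is within $2\eta_1$ of $\Gamma_j$. So the projections of these arcs on $\mathbb R\tau_j$ are at most $N$ intervals whose $2\eta_1$-neighborhoods cover $J_j$. Their total variation $\ell_{0,j}$ in the direction $\tau_j$ thus satisfies

$$\frac{\ell_j}{1-\delta}\ge\tilde\ell_j\ge\ell_{0,j}\ge|J_j|-4N\eta_1.\tag{5}$$

The arcs of $f_j$ lie within $2\delta$ of $G$. Summing (5) proves (i), for small $\delta$ and then small $\eta_1$.

**Control of the truncated risk.** For $t\in J_j$, let $Y=\xi-\langle\xi,\tau_j\rangle\tau_j$ and

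$$D=\operatorname{dist}(g(t)+\sigma\xi,f)/\sigma,\qquad\tilde D=\operatorname{dist}(t\tau_j+\sigma\xi,\Gamma_j)/\sigma.$$

If $2\sqrt K\sigma\le r$, then

$$\min(D^2,K)\ge\min(\tilde D^2,|Y|^2+m)-(|\xi|^2+2)\big(C\delta+\mathbf 1_{\{|\xi|^2+2>K\}}\big).\tag{6}$$

Only the case $D^2<|\xi|^2+2\le K$ needs an argument. A point of $f$ nearest to $g(t)+\sigma\xi$ is then within $\sigma(D+|\xi|)\le r$ of $g(t)$, so it belongs to $f_j$. Its image under $\Phi_j^{-1}$ shows that $\tilde D\le D+2\delta(D+|\xi|)$, which gives (6).

Now $\mathbb E|Y|^2=d-1$, and

$$\min(\tilde D^2,|Y|^2+m)=|Y|^2-H_{\Gamma_j/\sigma}\big(t/\sigma+\langle\xi,\tau_j\rangle,Y\big).$$

By Lemma 5.1 (a) and (5), the integral over $t\in J_j$ of the expectation of the last term is at most

$$\gamma\Big[\frac{\ell_j}{1-\delta}-|J_j|+4N\eta_1\Big]+N\sigma\beta_\xi(L/\sigma).$$

The bracket is nonnegative by (5). After multiplying by $p_j$, we may therefore replace $p_j$ by $\bar p$ in this bound. Sum over $j$, and note that $\sum_jp_j|J_j|\ge1-(\bar p+L)\delta$ and $\sigma\beta_\xi(L/\sigma)\to0$. Choosing $\delta$, then $K$, then $\eta_1$, we obtain for small $\sigma$

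$$\mathbb E\min\{\Delta(f,X)/\sigma^2,K\}\ge d-1-\gamma\bar p(\mathscr L(f)-L)-\varepsilon/2.\tag{7}$$

**Passage to the sample.** The curves under consideration can be parameterized as uniformly bounded $M$-Lipschitz maps on $[0,1]$. Their sup-norm entropy at scale $x$ is at most $C/x$. The truncated loss in (7) is $2\sqrt K/\sigma$-Lipschitz in $f$. By Dudley's entropy bound, its expected maximal deviation is at most $C/\sqrt{n\sigma}$. By the bounded differences inequality, the deviation exceeds its mean by $\varepsilon/4$ with probability at most $e^{-cn}$ (see Massart [15] for both tools). This proves (ii) when $\sup u_f\le\eta_1$.

It remains to deduce that condition from $\Delta_n(f)\le\eta$. We have

$$P_n\,u_f(U)^2\le2\Delta_n(f)+2\sigma^2P_n|\xi|^2.$$

Partition $[0,L]$ into intervals of length at most $\eta_1/2$. With probability tending to one, each contains at least $cn$ of the $U_i$. As $u_f$ is $1$-Lipschitz, $\sup u_f>\eta_1$ would make the left-hand side at least $c\eta_1^2/4$. This is impossible for small $\eta$ and $\sigma$. The same argument with $P$ in place of $P_n$ proves the assertion for $\Delta$. ∎

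### 5.3 Proof of Proposition 2.2

Let $t_0\in(0,L)$ be a Lebesgue point of $g'$ and $p$ with $p(t_0)\ge(1-\varepsilon/3)\bar p$. Let $\tau=g'(t_0)$, let $\nu\perp\tau$ be a unit vector, and let $J=[t_0,t_0+\delta]$. For small $a>0$, put $\phi(z)=a^{4/3}\sin(a^{-1/3}z)$. Define

$$f_\sigma(t)=g(t)+\sigma\phi\big((t-t_0)/\sigma\big)\nu$$

on as many whole periods as fit in $J$, and $f_\sigma=g$ elsewhere. From $\sqrt{1+x}\le1+x/2$ we get, uniformly in $\sigma$,

$$\mathscr L(f_\sigma)\le L+\frac{\delta a^2}4+\int_J|g'-\tau|=L+\frac{\delta a^2}4+o(\delta).$$

The bound $\Delta(f_\sigma,X)/\sigma^2\le(1+|\xi|)^2$ justifies Fatou's lemma below. It also gives the law of large numbers for $\Delta_n(f_\sigma)/\sigma^2$.

Condition on $U=t$, a point where $g$ is differentiable. If $t\notin J$, evaluating $f_\sigma$ at $t+\sigma\langle\xi,g'(t)\rangle$ gives

$$\limsup_{\sigma\to0}\Delta(f_\sigma,X)/\sigma^2\le|\xi|^2-\langle\xi,g'(t)\rangle^2.$$

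The right-hand side has mean $d-1$. This also settles the case $\kappa=0$.

If $t$ is interior to $J$, let $\xi_1=\langle\xi,\tau\rangle$, $\xi_2=\langle\xi,\nu\rangle$, $z=(t-t_0)/\sigma+\xi_1$ and $h=\xi_2\phi'(z)$. Evaluate $f_\sigma$ at $t+\sigma(\xi_1+h)$. Up to $o(1)+C(1+|\xi|^2)|g'(t)-\tau|$, the quantity $\Delta(f_\sigma,X)/\sigma^2$ is at most

$$|\xi|^2-\xi_1^2+h^2-2\xi_2\phi(z+h)+\phi(z+h)^2.$$

By Taylor's formula, this is at most

$$|\xi|^2-\xi_1^2-\xi_2^2\phi'(z)^2-2\xi_2\phi(z)+a^{8/3}+a^2\xi_2^2\min(4,a^{2/3}|\xi_2|).$$

The last two terms have mean $o(a^2)$ as $a\to0$. For fixed $\xi$, the averages of $\phi(z)$ and $\phi'(z)^2$ over $t\in J$ tend to $0$ and $a^2/2$ as $\sigma\to0$. Hence, for a fixed small $a$,

$$\limsup_{\sigma\to0}\Delta(f_\sigma)/\sigma^2\le d-1-(1-\varepsilon/3)^2\,\bar p\,\delta a^2/2+o(\delta).$$

Take $\delta=4(1-\varepsilon/3)\kappa/a^2$ and use $(1-\varepsilon/3)^3>1-\varepsilon$. ∎

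### 5.4 Proofs of Theorem 2.1, Corollary 2.1 and Proposition 2.3

*Proof of the theorem.* Write $\hat\ell=\mathscr L(\hat f_\lambda)$. Comparison with $g$ gives

$$\Delta_n(\hat f_\lambda)+\lambda(\hat\ell-L)\le\Delta_n(g)\le\sigma^2(d-1+o_P(1)).\tag{8}$$

In particular, $\Delta_n(\hat f_\lambda)\to0$ in probability.

In case (i), (8) also bounds $\hat\ell$ by a constant, with probability tending to one. So Proposition 2.1 applies with any tolerance $\varepsilon'$, and

$$\varepsilon\gamma\bar p\sigma^2(\hat\ell-L)_+\le(\lambda-\gamma\bar p\sigma^2)(\hat\ell-L)_+\le2\varepsilon'\sigma^2.$$

Moreover, part (i) of that proposition gives $\hat\ell\ge L-\varepsilon'$ and $d_H(\hat f_\lambda,g)\le2\varepsilon'+(\hat\ell-L)_+$. This proves (i).

In case (ii), apply Proposition 2.2 with $\varepsilon/2$ and a fixed small $\kappa>0$. With $c_0=\varepsilon\bar p\kappa$, comparison with $f_\sigma$ gives

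$$\Delta_n(\hat f_\lambda)+\lambda(\hat\ell-L)\le\sigma^2(d-1-c_0+o_P(1)).\tag{9}$$

On the event $\hat\ell\le L+1$, Proposition 2.1 (i) gives $\lambda(\hat\ell-L)\ge-C\varepsilon'\sigma^2$. Part (ii) of the proposition and (9) then yield $\gamma\bar p(\hat\ell-L)\ge c_0-C\varepsilon'$, with probability tending to one. Take $\varepsilon'$ small. ∎

*Proof of the corollary.* Proposition 2.2, with a small $\kappa\le L'-L$, gives $\Delta(\tilde f)\le\sigma^2(d-1-c_0+o_P(1))$ for some $c_0>0$. On the event $\mathscr L(\tilde f)\le L+1$, apply Proposition 2.1 (ii) to $\Delta$. ∎

*Proof of Proposition 2.3.* Let $P_0^2=16/3$, and let $Z$ be the $P_0$-periodic function equal to $\frac9{16}(z^2-\frac49)$ on $[-P_0/2,P_0/2]$. The averages of $Z$, $Z^2$ and $Z'^2$ are $0$, $1/20$ and $9/16$, and $Z(P_0/2)=1/2$. Let $Z_k$ be its Fourier sum of degree $k$, so that $Z_k(P_0/2)\to1/2$.

Take $S$ uniform on $[0,P_0]$, an independent symmetric sign $\xi_1$, and

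$$Y=\sqrt2\big(\cos(2\pi jS/P_0),\sin(2\pi jS/P_0)\big)_{1\le j\le k},\qquad\xi=(\xi_1,Y).$$

This noise is bounded and centered, with identity covariance in dimension $d=2k+1$. Define $y(z)\in\mathbb R^{2k}$ by the identity $\langle Y,y(z)\rangle=Z_k(z-S)$. By Parseval's identity, $|y|^2\le1/20$ and $|y'|^2\le9/16$.

Let $g(t)=(t,0)$ and $f_\sigma(t)=(t,\sigma y(t/\sigma))$, so that $\mathscr L(f_\sigma)\le5L/4$. Evaluate $f_\sigma$ at $\sigma z$, where $z$ is the point of $S+P_0/2+P_0\mathbb Z$ nearest to $U/\sigma+\xi_1$. This parameter lies in $[0,L]$ with probability tending to one. The horizontal offset $z-U/\sigma-\xi_1$ has mean square $P_0^2/12=4/9$. Hence

$$\Delta(f_\sigma)/\sigma^2\le d-1-\big(2Z_k(P_0/2)-\tfrac1{20}-\tfrac49\big)+o(1).$$

The term in parentheses tends to $91/180>0.505$ as $k\to\infty$, whereas $\lambda L/4\le0.505\,\sigma^2$. So (9) holds for large $k$, and we conclude as before. ∎

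### 5.5 Proof of Theorem 3.1

We fix a small $\eta>0$, depending on $A$, $\varepsilon$ and the law of $\xi$. In this proof, $C$ and $O(\cdot)$ depend only on $A$ and the law of $\xi$, while $c_\eta$ and $C_\eta$ may also depend on $\eta$ and $\varepsilon$. By the choice of the constants in the theorem, we may assume that $\sigma$ and $\lambda_0$ are small, that $n$ is large, and that $n\sqrt\lambda\ge1$.

We use standard consequences of the bound on the reach [7]. We have $|g''|\le A$ and $L\ge2\pi/A$. The arc between two points of $G$ at a small distance $x$ has length at most $x(1+Cx)$. Within distance $1/(2A)$ of $G$, the parameter $t(x)$ of the nearest point is of class $C^1$, with

$$\nabla t(x)=\frac{g'(t)}{1-\langle g''(t),x-g(t)\rangle}.\tag{10}$$

Let $\Pi_t$ be the projection on $g'(t)^\perp$. When $\sigma|\xi|$ is small, write $X=g(T)+\sigma\zeta$ with $T=t(X)$. Then

$$|T-U|\le3\sigma|\xi|,\qquad\zeta=\Pi_T\xi+O(\sigma|\xi|^2).\tag{11}$$

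Consequently, for all values of $\xi$,

$$\Delta(g,X)=\sigma^2|\Pi_U\xi|^2+O(\sigma^3|\xi|^3).\tag{12}$$

**Localization.** Let $\mathcal F$ be the set of closed curves with $d_H(f,g)\le\eta$ and $|\mathscr L(f)-L|\le\eta$. With probability at least $1-C_\eta/n$, we have $\hat f_\lambda\in\mathcal F$ for all $\lambda$ in (3).

Indeed, in Section 5.2 the sets $J_j$ can now be taken to be intervals whose number and separation depend only on $A$ and $\delta$. All bounds there are thus uniform over $\mathcal P_A$. The laws of large numbers that we used, including the one for (12), fail with probability at most $C_\eta/n$ by Chebyshev's inequality. If $n\sigma\ge\ln n$, the proof of Theorem 2.1 (i) applies. Otherwise (3) makes $\lambda/\sigma^2$ as large as we wish, and (8) directly makes $(\hat\ell-L)_+$ small. We then need only part (i) of Proposition 2.1, whose proof does not use $n\sigma\to\infty$.

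**Geometry of the curves in $\mathcal F$.** Parameterize $f\in\mathcal F$ periodically by arc length, and put $\ell=\mathscr L(f)$ and $u=u_f$. Write

$$f(s)=g(\theta(s))+y(s),\qquad y(s)\perp g'(\theta(s)),$$

where $\theta:\mathbb R\to\mathbb R$ is a continuous lift of $t(f(s))$. For each $t$, a point of $f$ nearest to $g(t)$ gives a parameter $s_t$ with

$$|y(s_t)|\le u(t),\qquad|\theta(s_t)-t|\le3u(t)\pmod L.\tag{13}$$

By (10), the variation of $\theta$ over a period is at most $L+C\eta$. By (13), winding number zero would require a variation of at least $2(L-6\eta)$. So the winding number is $\pm1$. We choose the orientation and origin so that $\theta(s+\ell)=\theta(s)+L$ and $\theta(0)=0$. We can then choose $s_t$ so that (13) holds in $\mathbb R$.

Define

$$\omega=|y'|^2+|1-\theta'|,\qquad e=\int_0^\ell\omega,\qquad\Omega_r(t)=\int_{\{s:\,|\theta(s)-t|\le2r\}}\omega(s)\,ds,$$

$$y_r(t)=\min\big\{r,\ \sup\{|y(s)|:|\theta(s)-t|\le r\}\big\}.$$

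Note that $|\ell-L|\le e$ and $\int_0^L\Omega_r=4re$ for every $r>0$.

**Lemma 5.2.** *Let $E_f=\ell-L+C_1\|u\|_2$, where $C_1$ is a large enough constant depending on $A$. For $f\in\mathcal F$ and $r>0$:*

*(a) $y_r(t)\le3u(t)+\sqrt{3r\Omega_r(t)}$;*

*(b) $\int_0^\ell|y|\le6\|u\|_1+49\eta e$;*

*(c) $e\le4E_f$;*

*(d) the periodic map $t\mapsto\big(\theta(t\ell/L)-t,\ y(t\ell/L)\big)$ has $H^1$ norm at most $C(\sqrt e+\|u\|_2)$, and $\mathcal D(g,f)\le C(\|u\|_2+e)$.*

*Proof.* (a) We may assume that $u(t)<r/3$ and $\Omega_r(t)<r$. Let $|\theta(s)-t|\le r$. Between $s$ and $s_t$, the function $\theta$ stays in $[t-2r,t+2r]$. Otherwise it would cross a subinterval of length $r$ backwards, which forces $\Omega_r(t)\ge r$. Hence $|s-s_t|\le2r+\Omega_r(t)\le3r$. The Cauchy–Schwarz inequality gives $|y(s)-y(s_t)|^2\le3r\Omega_r(t)$.

(b) If $|y(s)|>r$, then by (a) the point $\theta(s)$ belongs to

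$$B=\{u\ge r/6\}\cup\{\Omega_r\ge r/12\}\subset\mathbb R/L\mathbb Z.$$

The second set has measure at most $48e$. Moreover,

$$\int_0^\ell\mathbf 1_B(\theta)\le\int_0^\ell\mathbf 1_B(\theta)\theta'+e=|B|+e.$$

Integrate over $r\in(0,\eta)$.

(c) Differentiating $\langle y,g'(\theta)\rangle=0$, and using $|f'|=1$ and $|\theta'|\le2$, we find

$$\theta'^2+|y'|^2=1+O(|y|).\tag{14}$$

Thus $|1-\theta'|\le1-\theta'+C|y|$ and $|y'|^2\le2(1-\theta')+C|y|$. Integrating gives $e\le3(\ell-L)+C\int_0^\ell|y|$. Apply (b) and absorb the term $C\eta e$.

(d) By (c), $e\le C\eta$. The bound on the $H^1$ norm follows from the definition of $e$, from $\theta(0)=0$, and from $\min|y|\le\min u$. Also, $|\theta(t\ell/L)-t|\le2e$ for all $t$. For $F(t)=f(t\ell/L)$, differentiation then gives $\|F'-g'\|_2^2\le Ce$. By (13), $|s_tL/\ell-t|\le2e+3u(t)$, and so $|F(t)-g(t)|\le C(u(t)+e)$. ∎

**Reduction to a line.** Let $\chi=\mathbf 1_{\{\sigma|\xi|\le\eta\}}$, and suppose first that $\chi=1$. Let $f(s)$ be a point nearest to $X$, and put $w=f(s)-g(T)$. Then $u(T)\le|w|\le3\eta$ and

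$$\Delta(g,X)-\Delta(f,X)=2\sigma\langle\zeta,w\rangle-|w|^2.$$

Choose $s$ modulo $\ell$ so that $z=T-\theta(s)=O(\eta)$. Then $w=y-zg'(\theta)+O(z^2)$, which gives

$$|w|^2\ge(1-C\eta)(|y|^2+z^2),\qquad\Pi_Tw=y+O(|y|^2+z^2).$$

The error in (11) contributes at most $C\sigma^2|\xi|^2|w|\le\eta|w|^2+C_\eta\sigma^4|\xi|^4$. With $a=1-C\eta\ge1/2$ and $K=8A^2$, define

$$h_f(t,\xi)=\max\Big\{-K\sigma^2,\ \sup_s\big[2\sigma\langle\xi,y(s)\rangle-a\big(|y(s)|^2+(t-\theta(s))^2\big)\big]\Big\}.$$

We have shown that

$$\Delta(g,X)-\Delta(f,X)\le\chi h_f(T,\xi)-\eta\chi u(T)^2+C_\eta\sigma^4|\xi|^4.\tag{15}$$

This also holds when $\chi=0$, since the left-hand side is at most $\sigma^2|\xi|^2$.

**Control of the mean.** Given $\xi$ with $\chi=1$, (10) and (11) show that $U\mapsto T$ is a diffeomorphism of the circle with derivative $1+O(\sigma|\xi|)$. So $T$ has conditional density $p_\xi=p+O(\sigma|\xi|)$.

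We remove this density by a change of variables. Put

$$\rho=(p/\bar p)^{1/3}\le1,\qquad\Lambda(t)=\int_0^t\rho,\qquad\tilde\theta=\Lambda(\theta),\qquad\tilde y=\rho(\theta)^2y.$$

Then $p_\xi(t)\,dt=\bar p\,q(t)\,d\Lambda(t)$, where $q=\rho^2+O(\sigma|\xi|)$.

Comparison with a parameter where $\theta(s)=t$ shows that the supremum in $h_f$ is attained where $z=t-\theta(s)=O(\eta)$. There, $q(t)=\rho(\theta)^2+O(|z|+\sigma|\xi|)$. Since $\sigma|\xi|\le\eta$, we get

$$2q\sigma\langle\xi,y\rangle\le2\sigma\langle\xi,\tilde y\rangle+C\eta(|y|^2+z^2)+C_\eta\sigma^4|\xi|^4,$$

$$q\,(|y|^2+z^2)\ge(1-C\eta)\big(|\tilde y|^2+(\Lambda(t)-\tilde\theta)^2\big).$$

Also $qK\ge4$. Hence, for some $a'=1-C\eta\ge1/2$ and the periodic curve $\Gamma=(a'/\sigma)(\tilde\theta,\tilde y)$ in $\mathbb R\times\mathbb R^d$,

$$q(t)h_f(t,\xi)\le\frac{\sigma^2}{a'}H_\Gamma\big(a'\Lambda(t)/\sigma,\xi\big)+C_\eta\sigma^4|\xi|^4.$$

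As $H_\Gamma\ge-m$ and $\mathbb P\{\chi=0\}\le C_\eta\sigma^2$, dropping $\chi$ from the expectation of the right-hand side costs at most $C_\eta\sigma^4$. Lemma 5.1 (b), with $Y=\xi$, now gives

$$P(\chi h_f)\le\frac{\gamma\bar p\sigma^2}{a'}\int_0^\ell\Big(\sqrt{\tilde\theta'^2+|\tilde y'|^2}-\tilde\theta'\Big)ds+C_\eta\sigma^4.$$

We have $\tilde\theta'=\rho\theta'$ and $|\tilde y'|\le\rho|y'|+C|y|$. By (14) and $\rho\le1$, the integrand is at most $1-\theta'+C|y|$. By Lemma 5.2 (b) and (c), the integral is at most $(1+C\eta)E_f$, provided $C_1$ is large enough. For small $\eta$, condition (3) therefore yields

$$P(\chi h_f)\le(1-\varepsilon/4)\lambda E_f+C_\eta\sigma^4.\tag{16}$$

**Control of the fluctuations.** We use the following form of a maximal inequality in Massart [15, Theorem 6.8 and Corollary 6.9]. Say that a function $h$ has size $(v,b)$ if $P|h|^k\le\frac{k!}2v^2b^{k-2}$ for all integers $k\ge2$.

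**Lemma 5.3.** *Consider a countable class of functions of size $(v,b)$. Suppose that, for each $\delta>0$, it is covered by $e^{\mathsf H(\delta)}$ brackets whose widths have size $(\delta,b)$. Then, with probability at least $1-e^{-x}$ and for an absolute constant $C$,*

$$\sup_h(P_n-P)h\le C\Big[\frac1{\sqrt n}\int_0^v\sqrt{\mathsf H(\delta)}\,d\delta+\frac{(b+v)\mathsf H(v)}n+v\sqrt{\frac xn}+\frac{bx}n\Big].$$

Put $R_f^2=\|u\|_2^2+\lambda E_f$ and $V=\sigma^2/(n\sqrt\lambda)$. We apply the lemma to the functions $\chi h_f$ with $R_f\le R$.

If the expression under the supremum in $h_f$ is positive, then $|y|$ and $|t-\theta|$ are at most $r=4\sigma|\xi|$. Thus $(h_f)_+\le2\sigma|\xi|\,y_r(t)$. Taking $s=s_t$ and using the truncation gives $(h_f)_-\le C\sigma(1+|\xi|)u(t)$. By Lemma 5.2 (a) and (c), and since $\sigma^2\le C\lambda$,

$$\int_0^Lh_f(t,\xi)^2dt\le C\sigma^2(1+|\xi|^2)^2R^2.$$

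Moreover, $-K\sigma^2\le h_f\le2\sigma^2|\xi|^2$. As $p_\xi$ is bounded and $\xi$ is sub-Gaussian, $\chi h_f$ has size $(v,b)=(C\sigma R,C\sigma^2)$.

Completing the square shows that

$$h_f(t,\xi)=\max\big\{-K\sigma^2,\ \sigma^2|\xi|^2/a-a\operatorname{dist}\big((t,\sigma\xi/a),(\theta,y)\big)^2\big\}.$$

So $h_f$ is $C\sigma(1+|\xi|)$-Lipschitz with respect to the sup norm of the map in Lemma 5.2 (d). In particular, we may work with a countable dense subclass.

These maps lie in an $H^1$ ball of radius $CR/\sqrt\lambda$. An $H^1$ ball of radius $\varrho$ has sup-norm entropy at most $C\varrho/x$ at scale $x$ (Birman and Solomjak [4]). Form brackets around a net and clip them to $[-K\sigma^2,2\sigma^2|\xi|^2]$. This gives $\mathsf H(\delta)\le C\sigma R/(\delta\sqrt\lambda)$.

Apply Lemma 5.3 with $R^2=4^jV$ and $x=j/\sqrt\lambda$, for each $j\ge1$. Since $n\sqrt\lambda\ge1$, the bound is at most $C(2^j\sqrt j+j)V$. Hence, for any $\varepsilon'>0$, with probability at least $1-2e^{-1/\sqrt\lambda}$,

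$$(P_n-P)(\chi h_f)\le\varepsilon'R_f^2+C(\varepsilon')V\qquad\text{for all }f\in\mathcal F.\tag{17}$$

A union bound over the values $\lambda=2^{-i}\lambda_0$ extends (17) to all $\lambda$ in (3), after adjusting $\varepsilon'$. The failure probability is at most $Ce^{-1/\sqrt{\lambda_0}}$.

**Control of the empirical norm.** Let $r=C\ln n/n$. By Chernoff's bound, with probability at least $1-C/n$, every arc of length $2r$ contains at least $cnr$ of the $T_i$ with $\chi_i=1$. If $|t-T_i|\le r$, then $u(t)\le u(T_i)+r$, and $u(t)\le|y(s)|$ whenever $\theta(s)=t$. By Lemma 5.2 (a),

$$u(t)\le u(T_i)+y_r(T_i)\le4u(T_i)+\sqrt{3r\Omega_{2r}(t)}.$$

Square, average over these $i$, and integrate in $t$. We obtain

$$\|u\|_2^2\le CP_n\big(\chi u(T)^2\big)+Cr^2E_f.\tag{18}$$

**Conclusion.** With probability at least $1-C/n$, we have $P_n|\xi|^4\le C$. Combine (15)–(18), taking $\varepsilon'$ small and the constant in (3) large. For all $f\in\mathcal F$,

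$$\Delta_n(g)-\Delta_n(f)\le\lambda E_f-c_\eta R_f^2+C_\eta(V+\sigma^4).\tag{19}$$

For $f=\hat f_\lambda$, minimality gives

$$\Delta_n(g)-\Delta_n(f)\ge\lambda(\ell-L)\ge\lambda E_f-C_1\lambda R_f.\tag{20}$$

Since $\sigma^2\le C\lambda$, it follows that $R_f^2\le C_\eta(\lambda^2+V)$. This bounds $\|u\|_2^2$. By Lemma 5.2 (d) it also bounds $\lambda\mathcal D(g,f)$, and by (19) and (20) it bounds $|\Delta_n(f)-\Delta_n(g)|$. ∎

### 5.6 Proof of Proposition 3.1

Consider the planar curves $(1+b(\varphi))(\cos\varphi,\sin\varphi)$, with $\varphi$ uniform on $[0,2\pi]$. When $\|b\|_{C^2}$ is small, they define elements of $\mathcal P_A$.

The $L^2(\mathbb R/\mathbb Z)$ distance between constant-speed parameterizations, minimized over origin and orientation, is a pseudometric. It is bounded above by a multiple of $\mathcal D$. Between two of the above curves it is at least $c\|b-\tilde b\|_2$. We may therefore use the usual reduction to testing (Tsybakov [17, Chapter 2]).

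First take $k=\lceil(n/\sigma^2)^{1/5}\rceil$ disjoint smooth bumps of width $2\pi/k$ and height $c_0k^{-2}$. The Varshamov–Gilbert lemma gives $2^{k/8}$ sums of bumps at mutual $L^2$ distance at least $ck^{-2}$. The Kullback–Leibler divergences between the corresponding samples are at most $nc_0^2k^{-4}/(2\sigma^2)\le c_0^2k/2$. For small $c_0$, Fano's lemma gives the first term.

Next take $b_\pm=\pm c_0k^{-2}\cos k\varphi$, with $k=\lceil3\sqrt{\ln n}/\sigma\rceil$. Let $q_\alpha$ be the density of $X$ when the curve given by $b_+$ is rotated by the angle $\alpha$. The two hypotheses correspond to $\alpha=0$ and $\alpha=\pi/k$.

The map $\alpha\mapsto q_\alpha(x)$ is entire and $2\pi/k$-periodic. The formula for the Gaussian density gives $\|q_{\alpha+i\beta}\|_1\le e^{\beta^2/\sigma^2}$ for $|\beta|\le1$. Shift the contour to $\beta=\pm k\sigma^2/2$. The Fourier coefficient of frequency $jk\ne0$ then has $L^1$ norm at most $e^{-|j|k^2\sigma^2/4}\le n^{-2|j|}$. So the total variation distance between the two samples is $O(1/n)$, and Le Cam's lemma gives the second term. ∎

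### 5.7 Proof of Theorem 4.1

All estimates below are uniform in $(g,p,\sigma)$.

A ball of radius $r_n$ meets $G$ in length at most $2r_n(1+o(1))$. Conditioning on $\xi$, its probability is at most $2r_n\bar p(1+o(1))$. Since $\sigma=o(r_n)$, this value is asymptotically attained at a point of $G$ where $p$ is maximal. Balls form a Vapnik–Chervonenkis class, so their empirical measures have uniform error $O_P(n^{-1/2})$. Hence $\hat p/\bar p\to1$ in probability.

Let $I=[3\lambda^\star/4,\lambda_0]$. For large $n$, every $\lambda\in I$ satisfies (3) with $\varepsilon=1/5$, as well as $\sigma^2/(n\sqrt\lambda)\le C\lambda^2$. By Theorem 3.1 and (12), with probability tending to one,

$$\mathcal D(g,\hat f_\lambda)\le C\lambda,\qquad\Big|\frac{\Delta_n(\hat f_\lambda)}{d-1}-\sigma^2\Big|\le o(\sigma^2)+C\lambda^2\qquad(\lambda\in I).\tag{21}$$

Let $S(\lambda)$ be the update in step 3 of the algorithm. On $I$ we have $\lambda^2=o(\lambda)$ and $(\lambda^2/n)^{2/5}=\lambda(n^2\lambda)^{-1/5}=o(\lambda)$. Since $x\mapsto x^{2/5}$ is subadditive, there is a sequence $\varepsilon_n\to0$ such that, with probability tending to one,

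$$|S(\lambda)-\lambda^\star|\le\varepsilon_n\lambda\qquad(\lambda\in I).$$

Comparing the minimizers for two penalties shows that $\Delta_n(\hat f_\lambda)$, and hence $S(\lambda)$, is nondecreasing in $\lambda$. Using the left endpoint of $I$ for the lower bound, we get

$$(1-\varepsilon_n)\lambda^\star\le S(\lambda)\le\lambda^\star+\varepsilon_n\lambda\qquad(\lambda\in I).$$

As $\lambda^\star=o(\lambda_0)$, the iterates stay in $I$, and

$$(1-\varepsilon_n)\lambda^\star\le\hat\lambda\le\frac{\lambda^\star}{1-\varepsilon_n}+\varepsilon_n^{\ln n}.$$

The last term is $o(n^{-2})$, so $\hat\lambda/\lambda^\star\to1$. The bound on the loss follows from (21). ∎
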